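# Exact limits of estimation in big data ergodic diffusion models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a scalar ergodic diffusion whose drift is a known function plus a linear combination of $q$ orthonormal functions supported on a fixed interval. The process is observed $N$ times with step $\delta$, and both $T=N\delta$ and $1/\delta$ grow at least like a power of $N$. No smoothness is imposed on the dictionary. For $s$-sparse coefficient vectors in a fixed ball, we show that the smallest minimax risk over all dictionaries has the order
$$\min\Big\{1,\ \frac mT\,(1+m\sqrt\delta)(1+q\sqrt\delta)\Big\},\qquad m=s\ln(eq/s),$$
for all $s$ and $q$. When $m\ll\delta^{-1/2}\ll q$ we find the sharp constant. It is attained by a random dictionary and a procedure which needs only a suitable upper bound for $s$. If $q\ge N$, no estimator asymptotically improves on the maximal risk of the zero estimator, for any dictionary, even when only one coefficient is nonzero. The upper bounds assume a known diffusion coefficient, while the lower bounds hold whether or not it is known. Finally, for bounded periodic dictionaries in dimension $d$, with unit diffusion and $T\delta\to0$, one-sparse vectors can be estimated with $q/N\to\infty$ if and only if $d\ge3$.

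**Keywords** Asymptotic efficiency · Discrete time data · Ergodic diffusion · High dimension · Minimax risk · Sparse estimation

**Mathematics Subject Classification** Primary 62M05; Secondary 62C20 · 62G20

# 1 Introduction

## 1.1 Problem

Consider the process
$$\mathrm dy_t=\Big(\psi_0(y_t)+\sum_{j=1}^q\beta_j\psi_j(y_t)\Big)\mathrm dt+b(y_t)\,\mathrm dW_t,\qquad 0\le t\le T,\tag{1.1}$$
started at a fixed point $y_0$ and observed at the times $\delta,2\delta,\dots,N\delta=T$. The function $\psi_0$ is known. The *dictionary* $\psi=(\psi_j)_{1\le j\le q}$ is a known orthonormal system in $\mathcal L_2[\mathbf x_0,\mathbf x_1]$, extended by zero outside this interval.

Write $|\beta|$ for the Euclidean norm and $|\beta|_0$ for the number of nonzero coordinates. For a fixed $r>0$ and $1\le s\le q$, put $\mathcal B_s=\{\beta:|\beta|\le r,\ |\beta|_0\le s\}$ and
$$\mathcal R(\psi,s)=\inf_{\widehat\beta}\sup_{\beta\in\mathcal B_s}\mathbf E_\beta|\widehat\beta-\beta|^2,\qquad \mathcal R^*(q,s)=\inf_\psi\mathcal R(\psi,s).\tag{1.2}$$
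The case $s=q$ means that there is no sparsity. The zero estimator gives $\mathcal R(\psi,s)\le r^2$. Our problem is to calculate $\mathcal R^*(q,s)$, and so to find how many parameters discrete observations can reveal.

## 1.2 Motivations

Galtchouk and Pergamenshchikov (2022) call (1.1) a big data model when $q>N$. For unknown $b$ and $T\delta\ln T\to0$ they constructed a model selection procedure attaining the Pinsker bound. From it they deduced efficient estimation of $\beta$ for any $q\le\infty$, with no sparsity assumption. Their risk, however, is taken over drifts in a Sobolev ball, which leaves only a small number of effective parameters. This leaves open whether more than $N$ coefficients can be handled when the smoothness is removed, or replaced by sparsity as in the usual theory of the Lasso and the Dantzig selector.

Earlier results suggest a positive answer. For complete observations and suitable dictionaries, Ciolek et al. (2022) obtained Lasso bounds with the leading term $s\ln q/T$. For discrete data, Fujimori (2019) studied the Dantzig selector in a multidimensional model. Amorino et al. (2024) gave sufficient conditions, for regular dictionaries, under which the Lasso keeps its continuous time rate. Moreover, for smooth drifts and known $b$, the discrete data are asymptotically sufficient once $T\delta\to0$ (Dalalyan and Reiß 2006; Genon-Catalot and Larédo 2014).

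On the negative side, Gobet et al. (2004) showed that drift estimation is ill-posed at a fixed step, and Bento et al. (2011) bounded from below the time needed to learn a sparse system. We know of no earlier lower bound which relates the size of the dictionary to the sampling step.

We show that the answer is negative, however small $T\delta$ is within a polynomial range. The rate $s\ln(eq/s)/T$ is lost as soon as $q\gg\delta^{-1/2}$. Estimation becomes impossible at an explicit critical size of order $\sqrt{NT}/\ln N$, which is far below $N$.

## 1.3 Key ideas

The main analytic result is that the transition density is almost linear in the drift on a whole ball of $\mathcal L_2$. The error is small *relative to a negative Sobolev norm*, which damps frequencies above $\delta^{-1/2}$. The resulting information operator has a finite trace of order $\sqrt{NT}$, and the elements of any dictionary must share this amount. The kernel of the linear term is the score for the skewness of a skew Brownian motion; see Lejay et al. (2014).

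The statistical arguments adapt ideas from Gaussian regression.

- Lower bounds through the trace of the design appear in Candès and Davenport (2013), and the constant $2\ln(q/s)$ goes back to Donoho et al. (1992).
- Our bound on mutual information combines the channel capacity argument (see Wang et al. 2010) with that of Yang and Barron (1999).
- The procedure applies iterative thresholding (Blumensath and Davies 2009) to a martingale estimating function (Bibby and Sørensen 1995). Its thresholds depend on ranks, as in Abramovich et al. (2006) and Su and Candès (2016).

## 1.4 Organization of the paper

Section 2 gives the conditions and the information form, and Sect. 3 the estimation procedure. The main results are stated in Sect. 4. Section 5 linearizes the model, and Sect. 6 derives the sharp upper bound. The main results are proved in Sect. 7. The Appendix contains the analytic tools.

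# 2 Conditions and information form

We use the following conditions.

$\mathbf A_1$) *The functions $\psi_0$ and $b$ are fixed and measurable. For some $L\ge1$, we have $|\psi_0(x)|\le L(1+|x|)$ for all $x$ and $\psi_0(x)\,\mathrm{sign}(x)\le-1/L$ for $|x|\ge L$. The function $b$ is $L$-Lipschitz and $1/L\le b\le L$.*

$\mathbf A_2$) *For some fixed $0<\gamma\le1/2$, we have $N^{-1+\gamma}\le\delta\le N^{-\gamma}$.*

Condition $\mathbf A_1$) covers the classes of Galtchouk and Pergamenshchikov (2022). Condition $\mathbf A_2$) allows $\delta=T^{-\alpha}$ with any $\alpha>0$. Equation (1.1) has a weak solution, unique in law (Karatzas and Shreve 1991, Sect. 5.5). For $\beta=0$ its ergodic density $\mathbf q$ is proportional to $b^{-2}(x)\exp(2\int_0^x\psi_0b^{-2})$.

Limits are taken as $N\to\infty$, and inequalities are claimed for large $N$. The positive constants $c,C$ and those in $\asymp$ do not depend on $N,\delta,q,s,\psi,\beta$. We write $\varphi_t$ for the $\mathcal N(0,t)$ density.

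We make two reductions. First, outside a fixed interval the drift points inward. To reach a level $u$ before time $T$, the martingale $\int b\,\mathrm dW$ must therefore have an increment larger than $u-C+(t-t')/L$ on some interval $[t',t]$. This has probability at most $CTe^{-cu}$. We may thus replace $\psi_0(x)$ by $\psi_0(\pm\ln^2N)$ for $\pm x>\ln^2N$. Since estimators can be projected on the ball of radius $r$, the risks change by $O(N^{-10})$, which is negligible below. We work with this modified drift from now on.

Second, put $F(x)=\int_0^x\mathrm du/b(u)$ and $X_t=F(y_t)$. Then
$$\mathrm dX_t=(\mu_0+h_\beta)(X_t)\,\mathrm dt+\mathrm dW_t,\qquad h_\beta=\sum_{j=1}^q\beta_j\widetilde\psi_j,\qquad\widetilde\psi_j=(\psi_j/b)\circ F^{-1},\tag{2.1}$$
where $|\mu_0|\le C\ln^2N$. The functions $\widetilde\psi_j$ are orthonormal in
$$H=\mathcal L_2(\Delta,w(x)\mathrm dx),\qquad\Delta=F([\mathbf x_0,\mathbf x_1]),\qquad w=b^3\circ F^{-1}.$$
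We denote the norm of $H$ by $\|\cdot\|$. For any $h\in H$ with $\|h\|\le r$, let $\mathbf P_h$ be the law of (2.1) with $h$ in place of $h_\beta$. Let $p_h(x,y)$ be its transition density over the time $\delta$.

Define
$$k_u(z)=\mathrm{sign}(u-z)\,e^{-2[z(z-u)]_+},\qquad \mathcal Kf(x,y)=\int f(z)\,k_{(y-x)/\sqrt\delta}\Big(\frac{z-x}{\sqrt\delta}\Big)\mathrm dz.\tag{2.2}$$
With $\rho=(b\mathbf q)\circ F^{-1}$, the *information form* is
$$I(f,g)=N\iint\mathcal Kf(x,y)\,\mathcal Kg(x,y)\,\varphi_\delta(y-x)\rho(x)\,\mathrm dy\,\mathrm dx,\qquad I(f)=I(f,f).$$
The mean information of the dictionary is $\lambda(\psi)=q^{-1}\sum_jI(\widetilde\psi_j)$. We also set
$$\|f\|_\delta^2=\frac1{2\pi}\int\frac{|\widehat f(\omega)|^2}{1+\delta\omega^2}\,\mathrm d\omega,\qquad[f]=\sup_x\Big|\int_{-\infty}^xf\Big|,$$
where $\widehat f$ is the Fourier transform. Let $(\phi_j)_{j\ge0}$ be the normalized cosine basis of $\Delta$ multiplied by $w^{-1/2}$. It is an orthonormal basis of $H$.

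**Proposition 2.1** *Assume $\mathbf A_1$)–$\mathbf A_2$). For $f=\sum_j\theta_j\phi_j\in H$,*
$$I(f)\asymp T\|f\|_\delta^2\asymp\sum_{j\ge0}\iota_j\theta_j^2,\qquad\iota_j=\frac T{1+\delta j^2},\tag{2.3}$$
$$[f]\le C\big(\sqrt{I(f)/T}+\delta^{1/4}\|f\|\big).\tag{2.4}$$
*The trace of $I$ on $H$ satisfies*
$$\mathrm{tr}\,I\sim c_*\mathbf J\sqrt{NT},\qquad c_*=\frac{\sqrt2+\ln(1+\sqrt2)}{\sqrt\pi},\qquad\mathbf J=\int_{\mathbf x_0}^{\mathbf x_1}\frac{\mathbf q(x)}{b^3(x)}\,\mathrm dx.\tag{2.5}$$

The proof is in Appendix A.2. Every dictionary satisfies $q\lambda(\psi)\le\mathrm{tr}\,I$.

# 3 Estimation procedure

Here $b$ is known. The procedure has three parameters: $\lambda>0$, $0<\varepsilon<1$ and an integer $s^*\le q$. Put
$$\mathcal W=\{(x,y):|y-x|^2\le100\,\delta\ln N\},\qquad g_l=\mathbf 1_{\mathcal W}\,\mathcal K\widetilde\psi_l.$$
The estimating function $Z(\beta)\in\mathbb R^q$ has the coordinates
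$$Z_l(\beta)=\sum_{j=0}^{N-1}\Big(g_l(X_{j\delta},X_{(j+1)\delta})-\int g_l(X_{j\delta},y)\,p_{h_\beta}(X_{j\delta},y)\,\mathrm dy\Big).$$
Let $K=\min(2s^*,q)$ and
$$\tau_i^2=\frac{2(1+\sqrt\varepsilon)}\lambda\ln\frac{2eq}{\min(i,K)},\qquad i\ge1.\tag{3.1}$$

We define a thresholding map $\mathcal T$ on $\mathbb R^q$. Rank the coordinates of $z$ by decreasing modulus. If $z_l$ has rank $i\le K$, put $\mathcal T(z)_l=\mathrm{sign}(z_l)(|z_l|-\tau_i)_+$. Otherwise put $\mathcal T(z)_l=0$. With $\Pi$ the projection on the ball of radius $r$, set
$$\beta^{(0)}=0,\qquad\beta^{(n+1)}=\Pi\,\mathcal T\big(\beta^{(n)}+\lambda^{-1}Z(\beta^{(n)})\big),\qquad\widehat\beta_*=\beta^{(\lceil\ln N\rceil)}.\tag{3.2}$$

We study (3.2) under a restricted isometry condition for the form $I$.

$\mathbf A_3$) *For all $v\in\mathbb R^q$ with $|v|_0\le5s^*$,*
$$\big|I(h_v)-\lambda|v|^2\big|\le\varepsilon\lambda|v|^2\qquad\text{and}\qquad[h_v]\le\varepsilon|v|.$$

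***Remark 3.1*** If $q\sqrt\delta\to\infty$, the first inequality and (2.5) give $\lambda=o(T)$. By (2.4) the second inequality then follows from the first, provided that $\varepsilon\to0$ slowly enough. Proposition 6.2 shows that random dictionaries satisfy $\mathbf A_3$).

# 4 Main results

Put $m=m(s)=s\ln(eq/s)$, so that $1\le m\le q$.

**Optimal rate.** First we give the order of the risk for all dimensions and all sparsities.

**Theorem 4.1** *Assume $\mathbf A_1$)–$\mathbf A_2$) and let $b$ be known. Uniformly in $1\le s\le q<\infty$,*
$$\mathcal R^*(q,s)\asymp\min(1,\mathbf v),\qquad\mathbf v=\frac mT\,(1+m\sqrt\delta)(1+q\sqrt\delta).$$

**Adaptive efficiency property.** The following lower bound requires nothing of the dictionary beyond orthonormality.

**Theorem 4.2** *Assume $\mathbf A_1$)–$\mathbf A_2$), $q\sqrt\delta\to\infty$ and $s=o(q)$. For every sequence of dictionaries,*
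$$\mathcal R(\psi,s)\ge(1-o(1))\min\Big(r^2,\ \frac{2s\ln(q/s)}{\lambda(\psi)}\Big).$$

When the minimum equals $r^2$, the zero estimator attains the bound. In the other case we have the following result.

**Theorem 4.3** *Assume $\mathbf A_1$)–$\mathbf A_3$) with $1/\ln N\le\varepsilon\to0$, and let $b$ be known. Suppose that $q\sqrt\delta\to\infty$, $s^*=o(q)$ and $2s^*\ln(q/s^*)\le r^2\lambda$. Then, uniformly in $1\le s\le s^*$,*
$$\sup_{\beta\in\mathcal B_s}\mathbf E_\beta|\widehat\beta_*-\beta|^2\ \sim\ \mathcal R(\psi,s)\ \sim\ \frac{2s\ln(q/s)}{\lambda(\psi)}.$$

Optimizing over the dictionary gives the sharp constant.

**Theorem 4.4** *Assume $\mathbf A_1$)–$\mathbf A_2$), let $b$ be known, and suppose that $m\sqrt\delta\to0$ and $q\sqrt\delta\to\infty$. Then, with $c_*$ and $\mathbf J$ from (2.5),*
$$\mathcal R^*(q,s)\sim\min\Big(r^2,\ \frac{2\,q\,s\ln(q/s)}{c_*\mathbf J\sqrt{NT}}\Big).$$

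**Big data analysis.** Define the critical size
$$q_c=r^2c_*\mathbf J\,\frac{\sqrt{NT}}{\ln(NT)}.$$

**Corollary 4.5** *Under the conditions of Theorem 4.1:*

1. *If $\liminf q/q_c\ge1$, then $\mathcal R^*(q,s)\to r^2$ for every $s\ge1$. This includes $q\ge N$ and $q=\infty$.*
2. *For fixed $s$, $\mathcal R^*(q,s)\to0$ if and only if $q=o(q_c)$.*
3. *Without sparsity, $\mathcal R^*(q,q)\asymp\min(1,\ q/T+q^3/N)$.*
4. *If $m=o(T)$, then $\mathcal R^*(q,s)\asymp m/T$ if and only if $q\sqrt\delta$ is bounded.*

***Remark 4.1*** All lower bounds remain true when $b$ is unknown. Their proofs use only the inequality $\|h_v\|\le|v|$, so they also apply to any dictionary whose Gram matrix is bounded by the identity. In particular, the Sobolev constraint of Galtchouk and Pergamenshchikov (2022) cannot be replaced by sparsity of any degree when $q\ge N$.

***Remark 4.2*** The choice of the dictionary matters. Take $b\equiv1$ and the first $q$ cosines, with $q\sqrt\delta\to\infty$. By (2.3), the upper half of this dictionary has mean information of order $N/q^2$. By Theorem 4.2, consistency then fails already at $q\asymp\sqrt{N/\ln N}$.

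The last theorem shows that the obstruction belongs to low state dimensions. Consider (1.1) in $\mathbb R^d$ with $\psi_0=0$, unit diffusion matrix and $y_0$ uniform on $[0,1]^d$ and observed. Let the $\psi_j$ be $\mathbb Z^d$-periodic vector fields, orthonormal on $[0,1]^d$ and bounded by a fixed constant $B\ge\sqrt2$. Let $\mathcal R_d^*(q)$ be the infimum of $\mathcal R(\psi,1)$ over such dictionaries.

**Theorem 4.6** *Assume $\mathbf A_2$), $T\delta\to0$ and $q\ge2$. If $d\le2$, then $\mathcal R^*_d(q)\ge c\min(1,q/N)$. If $d\ge3$, then*
$$\mathcal R_d^*(q)\to0\quad\text{if and only if}\quad q=o\big((N/\ln N)^{d/2}\big).$$

# 5 Properties of the model (2.1)

For $f\in H$ put $u=(1-\delta\partial^2)^{-1}f$ and $v=-\sqrt\delta\,u'$ on $\mathbb R$. Then $f=u+\sqrt\delta\,v'$ and $\int(u^2+v^2)=\|f\|_\delta^2$. Define the local energy
$$\mathcal E_f(x)=\delta^{-1/2}\int(u^2+v^2)(z)\,e^{-(z-x)^2/(6\delta)}\,\mathrm dz.$$
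Let $\Delta_1$ be the set of points within distance $1$ of $\Delta$. Outside $\Delta$, the functions $u$ and $v$ are exponentials decaying at the rate $\delta^{-1/2}$. Hence
$$\int\big(\mathcal E_f+\sqrt\delta\,|\mathcal E_f'|\big)\le C\|f\|_\delta^2,\qquad\sup_{\Delta_1^c}\mathcal E_f+\int_{\Delta_1^c}\mathcal E_f\le N^{-20}\|f\|_\delta^2.\tag{5.1}$$

Conditions $\mathbf A_1$)–$\mathbf A_2$) are in force in this section and the next. We abbreviate $\varphi_\delta(y-x)$ to $\varphi_\delta$.

**Proposition 5.1** *Let $\|h\|,\|\bar h\|\le r$ and $f\in H$. For every $x$,*
$$p_h=(1+O(N^{-c}))\varphi_\delta\ \text{ on }\mathcal W,\qquad\int\mathbf 1_{\mathcal W^c}\,p_h\,\mathrm dy\le N^{-30},\tag{5.2}$$
$$\int(\mathcal Kf)^2\varphi_\delta\,\mathrm dy\le C\delta\,\mathcal E_f(x),\qquad\int\Big(\frac{p_h-p_{\bar h}}{\varphi_\delta}-\mathcal K(h-\bar h)\Big)^2\varphi_\delta\,\mathrm dy\le C\delta^{3/2}\mathcal E_{h-\bar h}(x).\tag{5.3}$$
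*Relation (5.2) also holds with $\delta$ replaced, in $p_h$, $\varphi_\delta$ and $\mathcal W$, by any $t\le N^{-\gamma/2}$.*

***Proof*** The process $X_{t\,\cdot}/\sqrt t$ has the drift $\sqrt t\,(\mu_0+h)(\sqrt t\,x)$. On unit intervals its $\mathcal L_2$ norm is at most $\eta=Ct^{1/4}$. Apply Lemma A.1, choosing $\kappa$ with $50(1-1/\kappa)\le\gamma/16$. On $\mathcal W$ we have $\eta\varphi_{\kappa t}/\varphi_t\le CN^{-\gamma/16}$, and outside it $\varphi_{\kappa t}$ has mass at most $2N^{-33}$. This gives (5.2). The bounds (5.3) are (A.2) rescaled with $t=\delta$. □

Let $\rho_h$ be the ergodic density under $\mathbf P_h$. It is proportional to $\exp(2\int(\mu_0+h))$. On $\Delta_1$ we therefore have $\rho_h\asymp1$ and $\rho_h/\rho=1+O([h]+N^{-10})$.

**Proposition 5.2** *For $\|h\|\le r$ there is an event $G_h$, determined by the observations, with $\mathbf P_h(G_h^c)\le N^{-10}$. On $G_h$ all pairs $(X_{j\delta},X_{(j+1)\delta})$ lie in $\mathcal W$, and every absolutely continuous $Q$ satisfies*
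$$\Big|\sum_{j<N}(Q\mathbf 1_{\Delta_1})(X_{j\delta})-N\int_{\Delta_1}Q\rho_h\Big|\le N^{1-c}\int\big(|Q|+\sqrt\delta\,|Q'|\big).\tag{5.4}$$

The proof is in Appendix A.3. For functions $A,B$ of $(x,y)$ put
$$\langle A,B\rangle_N=\sum_{j<N}\int(\mathbf 1_{\mathcal W}AB)(X_{j\delta},y)\,\varphi_\delta(y-X_{j\delta})\,\mathrm dy.$$
Let $\|\cdot\|_N$ be the corresponding seminorm, and put $D(h_1,h_2)=(p_{h_1}-p_{h_2})/\varphi_\delta$.

**Proposition 5.3** *On $G_h$, simultaneously for all $f,g\in H$ and $\|h_1\|,\|h_2\|\le r$,*
$$\big|\langle\mathcal Kf,\mathcal Kg\rangle_N-I(f,g)\big|\le C(N^{-c}+[h])\sqrt{I(f)I(g)},\tag{5.5}$$
$$\big\|D(h_1,h_2)-\mathcal K(h_1-h_2)\big\|_N^2\le C\sqrt\delta\,I(h_1-h_2).\tag{5.6}$$

***Proof*** By (5.1), (5.4) and (2.3), we have $\delta\sum_j\mathcal E_f(X_{j\delta})\le CI(f)$. So (5.6) follows from (5.3).

For (5.5) take $Q(x)=\int\mathcal Kf\,\mathcal Kg\,\varphi_\delta\,\mathrm dy$. When $\delta=1$, the $x$-derivative of the kernel in (2.2) is
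$$-2|z-y|\,e^{-2(z-x)(z-y)}\,\mathbf 1_{\{(z-x)(z-y)>0\}}.$$
As functions of $z$, this derivative and the kernel have $\mathcal L_1$ norm and total variation at most $C(1+|y-x|)$. Their Fourier transforms are therefore bounded by $C(1+|y-x|)/(1+|\omega|)$. Plancherel's theorem, the Cauchy–Schwarz inequality and rescaling give
$$\int\big(|Q|+\sqrt\delta\,|Q'|\big)\le C\delta\|f\|_\delta\|g\|_\delta.$$
Now apply (5.4), the bound on $\rho_h/\rho$ and (2.3).

Two truncations remain to be checked. The points outside $\Delta_1$ are negligible by (5.1) and (5.3). For the complement of $\mathcal W$, insert $f=u+\sqrt\delta\,v'$ in (2.2) and integrate by parts. This gives
$$(\mathcal Kf)^2\le C(\sqrt\delta+|y-x|)\|f\|_\delta^2+C\delta v^2(y),$$
so that $\int\mathbf 1_{\mathcal W^c}(\mathcal Kf)^2\varphi_\delta\,\mathrm dy\le N^{-40}\|f\|_\delta^2$. □

We shall also use the inequality of Freedman (1975). If a martingale $M$ has increments bounded by $b_*$ and $0\le\theta b_*\le1$, then
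$$\exp\big(\theta M_n-(1+\theta b_*)\theta^2\langle M\rangle_n/2\big)\ \text{ is a supermartingale.}\tag{5.7}$$

# 6 Sharp upper bound

**Theorem 6.1** *There is $\varepsilon_0>0$ with the following property. If $\mathbf A_3$) holds with $1/\ln N\le\varepsilon\le\varepsilon_0$ and $m(s^*)\le\lambda\ln N$, then for all $s\le s^*$ and $\beta\in\mathcal B_s$,*
$$\big(\mathbf E_\beta|\widehat\beta_*-\beta|^2\big)^{1/2}\le(1+C\sqrt\varepsilon)\sqrt{2s\ln(q/s)/\lambda}+C\sqrt{s/\lambda}.$$

***Proof*** Let $S$ be the support of $\beta$, and put $G=G_{h_\beta}$ and $\xi=Z(\beta)/\lambda$. For a vector $\zeta$, let $\zeta_1^*\ge\zeta_2^*\ge\dots$ be the ordered moduli of its coordinates.

*Step 1: thresholding.* We claim that for every $\zeta\in\mathbb R^q$,
$$|\mathcal T(\beta+\zeta)-\beta|\le\Big(\sum_{i\le s}\tau_i^2\Big)^{1/2}+|\zeta_S|+2\Big(\sum_{i\le K}(\zeta_i^*-\tau_{i+2s})_+^2\Big)^{1/2}.\tag{6.1}$$
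There are three kinds of coordinates.

- A coordinate $l\in S$ of rank $i\le K$ has error at most $\tau_i+|\zeta_l|$.
- Suppose that $l\in S$ has rank $i>K$. Then $K\ge2s$, and at least $K-s$ coordinates outside $S$ precede it. Its error is thus at most $\tau_i+|\zeta_l|+(\zeta^*_{K-s}-\tau_K)_+$. The quantity $s(\zeta^*_{K-s}-\tau_K)_+^2$ is bounded by the terms $K-2s<i\le K-s$ of the last sum in (6.1).
- The $i$-th largest coordinate outside $S$ has rank between $i$ and $i+s$. Its error is at most $(\zeta_i^*-\tau_{i+2s})_+$, and is zero if $i>K$.

The ranks are distinct, so (6.1) follows.

*Step 2: contraction.* Let $|\bar\beta|\le r$ and $|\bar\beta|_0\le K$. Define $R$ by $\bar\beta+Z(\bar\beta)/\lambda=\beta+\xi+R$. For a unit vector $v$ with $|v|_0\le K$,
$$v\cdot R=\lambda^{-1}\langle\mathcal Kh_v,D(h_\beta,h_{\bar\beta})\rangle_N-v\cdot(\beta-\bar\beta).$$
The supports of $v,\beta,\bar\beta$ contain at most $5s^*$ indices together. By Proposition 5.3 and $\mathbf A_3$), we get $|v\cdot R|\le C\varepsilon|\beta-\bar\beta|$ on $G$.

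Next, (3.1) gives $\tau_i-\tau_{i+2s}\le C\lambda^{-1/2}\ln(1+2s/i)$, whence $\sum_i(\tau_i-\tau_{i+2s})^2\le Cs/\lambda$. Apply (6.1) to $\zeta=\xi+R$. Ordering the moduli does not increase Euclidean distances, and we use this on the $K$ largest coordinates of $\zeta$. On $G$ we obtain
$$|\beta^{(n+1)}-\beta|\le\Xi+C\varepsilon|\beta^{(n)}-\beta|,$$
where
$$\Xi=\Big(\sum_{i\le s}\tau_i^2\Big)^{1/2}+|\xi_S|+2\Big(\sum_{i\le K}(\xi_i^*-\tau_i)_+^2\Big)^{1/2}+C\sqrt{s/\lambda}.$$
For small $\varepsilon_0$ it follows that $|\widehat\beta_*-\beta|\le(1+C\varepsilon)\Xi+r/N$ on $G$.

*Step 3: the noise.* For $v$ as above, $v\cdot Z(\beta)$ is the terminal value of a martingale. By the Cauchy–Schwarz inequality in (2.2), its increments are bounded by $C(\delta\ln N)^{1/4}$. By (5.2), (5.5) and $\mathbf A_3$), its bracket is at most $(1+C\varepsilon)\lambda$ on $G$. Hence $\mathbf E_\beta|\xi_S|^2\le Cs/\lambda$. Moreover, by (5.7),
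$$\mathbf E_\beta\,\mathbf 1_G\,e^{\theta\,v\cdot Z(\beta)}\le e^{(1+\sqrt\varepsilon)\theta^2\lambda/2},\qquad0\le\theta\le\ln N.$$

If $\xi_i^*>\tau_i+t$, then $v\cdot Z(\beta)>\lambda\sqrt i\,(\tau_i+t)$ for some $v$ whose $i$ nonzero coordinates equal $\pm i^{-1/2}$. There are at most $(2eq/i)^i$ such vectors. Take $\theta=\sqrt i\,\tau_i/(1+\sqrt\varepsilon)$, which is admissible because $\theta^2\le Cm(s^*)/\lambda\le C\ln N$. By the choice (3.1),
$$\mathbf P_\beta(\xi_i^*>\tau_i+t,\ G)\le e^{-i\lambda\tau_it/(1+\sqrt\varepsilon)}\le e^{-i\sqrt\lambda\,t/2}.$$
Therefore $\mathbf E_\beta\mathbf 1_G\sum_{i\le K}(\xi_i^*-\tau_i)_+^2\le C/\lambda$.

Finally, $\sum_{i\le s}\ln(2eq/i)\le s\ln(2e^2q/s)$. The term $r/N$ and the event $G^c$ are negligible, since $\lambda\le CT$. □

Now we construct dictionaries satisfying $\mathbf A_3$), using the net argument of Baraniuk et al. (2008). For an integer $k\ge1$ put $n=\max(q,k)$. Let $A$ be the matrix of $I$ in the system $\phi_{k+1},\dots,\phi_{k+n}$. Let $(\widetilde\psi_j)_{j\le q}$ be a uniformly distributed orthonormal frame in the span of this system.

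**Proposition 6.2** *Put $\lambda=\mathrm{tr}A/n$. Then*
$$\lambda\asymp\frac T{(1+k\sqrt\delta)(1+n\sqrt\delta)}.\tag{6.2}$$
*If $\varepsilon^2k\ge C_0m(s^*)$ for a sufficiently large constant $C_0$, then $\mathbf A_3$) holds with probability at least $1-e^{-c\varepsilon^2k}$.*

***Proof*** Summing (2.3) gives (6.2). The same relation gives $\|A\|_{\rm op}\le CT(1+k\sqrt\delta)^{-2}$. Therefore
$$\frac{\mathrm{tr}A}{\|A\|_{\rm op}}\ge c\,\frac{n(1+k\sqrt\delta)}{1+n\sqrt\delta}\ge ck.$$
For a fixed unit vector $v$, the variable $I(h_v)$ has the law of $\zeta\cdot A\zeta/|\zeta|^2$, where $\zeta$ is standard Gaussian in $\mathbb R^n$. Apply Bernstein's inequality to the numerator and the denominator, using $\mathrm{tr}A^2\le\|A\|_{\rm op}\mathrm{tr}A$. We find that $|I(h_v)-\lambda|>\varepsilon\lambda/2$ has probability at most $4e^{-c\varepsilon^2k}$.

Take a $1/4$-net of the unit sphere on each support of size $\min(5s^*,q)$. These nets contain at most $e^{Cm(s^*)}$ points in all. The norm of a quadratic form is at most twice its maximal modulus on such a net, so the union bound gives the first part of $\mathbf A_3$).

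Since $[\phi_j]\le C/j$, we also have $[h_v]\le C|v|/\sqrt k\le\varepsilon|v|$. □

# 7 Proofs

## 7.1 Proof of Theorem 4.1

*Upper bound.* If $\mathbf v\ge1$, use the zero estimator. Otherwise apply Proposition 6.2 with $s^*=s$, $\varepsilon=\varepsilon_0$ and $k=\lceil C_0m/\varepsilon_0^2\rceil$. Then $n\asymp q$ and $m/\lambda\asymp\mathbf v$. Theorem 6.1 bounds the risk by $Cm/\lambda$.

*Lower bound.* Fix any dictionary, and form $s$ disjoint blocks of $M=\lfloor q/s\rfloor$ indices. Independently in each block, give one uniformly chosen coordinate the value $\pm a$ with a random sign. Set all other coordinates to zero.

Put $\sigma^2=a^2/M$, so that $q\sigma^2/2\le|\beta|^2\le q\sigma^2$, and assume $q\sigma^2\le r^2$. Write $h_\beta=\sum\theta_j\phi_j$ and $\sigma_j^2=\mathbf E\theta_j^2$. The coordinates of $\beta$ are uncorrelated, so Bessel's inequality gives
$$\sigma_j^2\le\sigma^2,\qquad\sum_j\sigma_j^2\le q\sigma^2.$$

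Replace each transition density by its version conditioned on $\mathcal W$. By (5.2), the law $\bar{\mathbf P}_h$ of the resulting data $Y$ is within $N^{-29}$ of the original law in total variation. Bound the Kullback–Leibler divergence of each step by the $\chi^2$ divergence. Use Proposition 5.3 on $G_h$, and $\|D\|_N^2\le N$ on its complement. This gives
$$\mathrm{KL}(\bar{\mathbf P}_h,\bar{\mathbf P}_{\bar h})\le CI(h-\bar h)+N^{-8},\qquad\|h\|,\|\bar h\|\le r.\tag{7.1}$$

Introduce auxiliary observations $U_j=\theta_j+\iota_j^{-1/2}\zeta_j$, where the $\zeta_j$ are independent standard Gaussian variables. Put $\bar h=\mathbf E(h_\beta|U)$. Then $\|\bar h\|\le r$, and the $j$-th coefficient of $h_\beta-\bar h$ has second moment at most $\sigma_j^2/(1+\iota_j\sigma_j^2)$. Write $\mathsf I$ for mutual information. By (7.1), (2.3) and the Gaussian channel bound,
$$\mathsf I(\beta;Y)\le\mathsf I(\beta;U)+\mathbf E\,\mathrm{KL}(\bar{\mathbf P}_{h_\beta},\bar{\mathbf P}_{\bar h})\le C\sum_j\ln(1+\iota_j\sigma_j^2)+N^{-8}.$$
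We have $\iota_j\le\min(T,N/j^2)$ and $\sum_j\iota_j\le CT/\sqrt\delta$. Hence the last sum is at most
$$C\min\big(Tq\sigma^2,\ T\sigma^2/\sqrt\delta,\ \sqrt N\sigma\big).$$

Since $m\le q$, we have $\mathbf v\asymp\max(m/T,\ mq\sqrt\delta/T,\ m^2q/N)$. Choose $q\sigma^2=c_1\min(1,\mathbf v)$ with a small constant $c_1$. Then $\mathsf I(\beta;Y)\le(s/4)\ln(2M)$. The blocks are independent, so at least half of them have mutual information at most $\frac12\ln(2M)$ with $Y$.

By Fano's inequality, any guess of the value of such a block is wrong with probability at least an absolute constant. Distinct values are at distance at least $\sqrt2a$. The Bayes risk is therefore at least $csa^2\ge c\min(1,\mathbf v)$. □

## 7.2 Proof of Theorem 4.2

Put $\lambda=\lambda(\psi)$. By (2.5), $\lambda=o(T)$. Fix $0<\epsilon<1/3$. By Markov's inequality, at least $\epsilon q/2$ indices satisfy $I(\widetilde\psi_l)\le(1+\epsilon)\lambda$. From these indices form $s$ blocks of size $M=\lfloor\epsilon q/(2s)\rfloor\to\infty$. Use the prior of Sect. 7.1 with
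$$a^2=\min\big(r^2/s,\ 2(1-3\epsilon)\lambda^{-1}\ln M\big).$$

Consider one block, and reveal the contribution $\bar h$ of all the others. This can only decrease the Bayes risk of the block. The signs are independent, so $\mathbf EI(\bar h)\le2r^2\lambda=o(T)$. By (2.4), $[\bar h]=o(1)$ outside a set of vanishing prior probability. Fix such an $\bar h$.

Let $h=\bar h+f$, where $f=\pm a\widetilde\psi_l$ and $l$ is in the block. Then $[h]=o(1)$ as well. Proposition 5.3 gives, on $G_h$,
$$\|D(h,\bar h)\|_N^2=(1+o(1))I(f)\le(2-4\epsilon+o(1))\ln M.$$

Put $\ell=p_h/p_{\bar h}-1$. By (5.2), $\ell=o(1)$ uniformly on $\mathcal W$, so there $(1+\ell)\ln(1+\ell)=\ell+(\frac12+o(1))\ell^2$. Under $\mathbf P_h$, the sum of $\mathbf 1_{\mathcal W}\ln(1+\ell)$ over the observed transitions therefore has the compensator
$$\big(\tfrac12+o(1)\big)\|D(h,\bar h)\|_N^2+O(N^{-29}).$$
Its martingale part has bracket at most $2\|D(h,\bar h)\|_N^2$. On $G_h$ this sum is the log-likelihood ratio. By Chebyshev's inequality, the likelihood ratio of the data satisfies
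$$\mathbf P_h\big(\mathrm d\mathbf P_h/\mathrm d\mathbf P_{\bar h}>M^{1-\epsilon}\big)\to0,$$
uniformly in $l$, the sign and $\bar h$.

Let $\widehat\beta$ be any estimator of the block. We may assume $|\widehat\beta|\le a$. For $t>0$,
$$\mathbf P_h(|\widehat\beta_l|>ta)\le o(1)+M^{1-\epsilon}\,\mathbf P_{\bar h}(|\widehat\beta_l|>ta).$$
At most $t^{-2}$ coordinates of $\widehat\beta$ exceed $ta$ in modulus. So the average of the right side over $l$ is at most $o(1)+M^{-\epsilon}t^{-2}$. Consequently the prior average of $\mathbf E_h|\widehat\beta_l|$ is $o(a)$.

The loss on the block is at least $a^2-2a|\widehat\beta_l|$. The total Bayes risk is thus at least $(1-o(1))sa^2$. Since $\ln M\sim\ln(q/s)$ and $\epsilon$ is arbitrary, the theorem follows. □

## 7.3 Proofs of Theorems 4.3 and 4.4 and of Corollary 4.5

Under the conditions of Theorem 4.3, $\mathbf A_3$) gives $\lambda\sim\lambda(\psi)$. We also have $m(s^*)\le C\lambda$ and $\ln(q/s^*)\to\infty$. So Theorems 6.1 and 4.2 imply Theorem 4.3.

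The lower bound in Theorem 4.4 follows from Theorem 4.2 and (2.5). For the upper bound, choose $k$ with $k/m\to\infty$ and $k\sqrt\delta\to0$. Then $n=q$. Proposition 6.2 gives a dictionary satisfying $\mathbf A_3$) with $s^*=s$ and $1/\ln N\le\varepsilon\to0$. By (2.3) and (2.5),
$$q\lambda=\mathrm{tr}\,I-O(kT)-O(N/q)\sim c_*\mathbf J\sqrt{NT}.$$
Use Theorem 4.3 if $2s\ln(q/s)\le r^2\lambda$, and the zero estimator otherwise.

For part 1 of the corollary, restrict to $s=1$ and to a subfamily of size $\bar q\sim q_c$. Then $\bar q\sqrt\delta\asymp T/\ln N\to\infty$ and $2\ln\bar q\sim\ln(NT)$. Theorem 4.4 gives the limit $r^2$. Parts 2–4 are read off from Theorem 4.1. □

## 7.4 Proof of Theorem 4.6

Here $\varphi_\delta$ is the $d$-dimensional Gaussian kernel. Under the Brownian law put
$$\mathcal Kh(x,y)=\mathbf E\Big(\int_0^\delta h(y_t)\cdot\mathrm dW_t\,\Big|\,y_0=x,\ y_\delta=y\Big).$$
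This is the derivative of $p_h/\varphi_\delta$ at $h=0$, so for $d=1$ it agrees with (2.2), by (A.4). The ratio $p_h/\varphi_\delta$ is the conditional expectation of the Girsanov density. For $|h|\le rB$, Jensen's inequality and the Itô isometry give
$$\int(p_h/\varphi_\delta-1-\mathcal Kh)^2\varphi_\delta\,\mathrm dy\le C\delta^2.\tag{7.2}$$

*Lower bounds.* Let $h(x)=ve^{2\pi i\,n\cdot x}$ with $n\in\mathbb Z^d$. If $v$ is parallel to $n$, then $\mathcal Kh$ is the scalar expression in the direction $n$, which is bounded in Appendix A.2. If $v$ is orthogonal to $n$, then independence of the Brownian coordinates gives
$$|\mathcal Kh|\le|v\cdot(y-x)|\int_0^1e^{-2\pi^2\delta|n|^2t(1-t)}\,\mathrm dt.$$
In both cases $\int|\mathcal Kh|^2\varphi_\delta\,\mathrm dy\le C\delta|v|^2/(1+\delta|n|^2)$.

Different frequencies are orthogonal after integration over $x\in[0,1]^d$. At each frequency, the squared Fourier coefficients of the $\psi_j$ sum to at most $d$, and over all frequencies they sum to $q$. Splitting at $|n|=q^{1/d}$ gives
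$$N\sum_j\iint(\mathcal K\psi_j)^2\varphi_\delta\le C\Lambda,\qquad\Lambda=\begin{cases}N\ln q,&d\le2,\\ Nq^{1-2/d},&d\ge3.\end{cases}$$

For bounded drifts and $t\le1$, the transition density is at most $C\varphi_{Ct}$ (Aronson 1968). So the density of $y_t$ modulo $\mathbb Z^d$ is bounded uniformly in $t$. By (7.2), the mean divergence of the $2q$ hypotheses $\pm a\psi_j$, $a\le r$, from the Brownian law is at most $Ca^2\Lambda/q+CT\delta$. Fano's inequality gives
$$\mathcal R_d^*(q)\ge c\min(1,\ q\ln q/\Lambda).$$
This proves the claim for $d\le2$ and the necessity for $d\ge3$.

*Upper bound.* Choose an integer $R\ge\max(q^{1/d},\sqrt N/\ln N)$ with $R^2\ln N=o(N)$. Take $q$ of the orthonormal fields $\nabla V_n$, where
$$V_n(x)=\alpha_n\cos(2\pi n\cdot x),\qquad\alpha_n=(\sqrt2\pi|n|)^{-1},\qquad n\in[R,2R]^d\cap\mathbb Z^d.$$
Let $h=a\nabla V_n$ with $|a|\le r$. The function $k_u$ jumps by $-2$ at $u$, and the rest of its derivative has total variation at most $C(1+|u|)$. Two integrations by parts give
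$$|\mathcal Kh-2aV_n(y)|\le C\,\frac{1+|y-x|/\sqrt\delta}{R^2\sqrt\delta}.$$
Consider the chain whose kernel is proportional to $\varphi_\delta(y-x)(1+2aV_n(y))$. By (7.2), its squared Hellinger distance from the law of the data is at most $CN(\delta^2+R^{-4}\delta^{-1})\to0$. We may therefore work with this chain.

Write $\chi_l(x)=\cos(2\pi l\cdot x)$ and $\vartheta_l=e^{-2\pi^2\delta|l|^2}$. For $n'\in[R,2R]^d\cap\mathbb Z^d$, the conditional mean of $\chi_{n'}(y)$ given $x$ is
$$a\alpha_n\vartheta_{n-n'}\chi_{n-n'}(x)+O(N^{-10}).$$
We show that the terms with $l=n-n'\ne0$ average out. If $|l|>\delta^{-1/2}\ln N$, then $\vartheta_l=O(N^{-10})$. Otherwise $\chi_l(y)$ has conditional mean $\vartheta_l\chi_l(x)+O(N^{-10})$ and conditional variance at most $C(1-\vartheta_l)$. Since $1-\vartheta_l\ge c\delta$, inequality (5.7) shows that, with probability tending to one, all these $l$ satisfy
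$$\Big|\sum_j\chi_l(y_{j\delta})\Big|\le C\sqrt{N/(1-\vartheta_l)}\,\ln N\le CN\ln N/\sqrt T.$$

Put $\widetilde\beta_{n'}=(N\alpha_{n'})^{-1}\sum_j\chi_{n'}(y_{j\delta})$. One more application of (5.7) gives
$$\max_{n'}|\widetilde\beta_{n'}-\beta_{n'}|=O_{\mathbf P}\big(R\sqrt{\ln N/N}+\ln N/\sqrt T\big)=o_{\mathbf P}(1),$$
uniformly in $a$ and $n$. Keep the coordinate of $\widetilde\beta$ of largest modulus and project it on $[-r,r]$. The risk of this estimator tends to zero. □

# Conclusion

Discrete observations of the scalar diffusion (1.1) carry a total drift information of $c_*\mathbf J\sqrt{NT}$, which all elements of a dictionary have to share. Under $\mathbf A_1$)–$\mathbf A_2$) we obtained the optimal rate for all $q$ and $s$, and the sharp constant for $m\ll\delta^{-1/2}\ll q$. For $q\ge N$, sparsity alone never permits estimation. In the periodic model it can do so with $q\gg N$ from state dimension three onward.

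We have not settled whether the upper bounds can be attained with unknown $b$. The sharp constant outside the stated range and the exact critical size in dimension two also remain open.

# A Appendix

## A.1 Properties of the transition density

For a drift $\mu$ put $|\mu|_*=\sup_x(\int_x^{x+1}\mu^2)^{1/2}$. Let $p_t$ and $\bar p_t$ be the transition densities of Brownian motion with the drifts $\mu$ and $\bar\mu$. In this subsection $\mathcal K$ is (2.2) with $\delta=1$.

**Lemma A.1** *For $1<\kappa\le3/2$ there are $\eta_0,C>0$ with the following property. If $|\mu|_*,|\bar\mu|_*\le\eta\le\eta_0$, then*
$$|p_t(x,y)-\varphi_t(y-x)|\le C\eta\,\varphi_{\kappa t}(y-x),\qquad0<t\le1.\tag{A.1}$$
*Let $f=u+v'$ with $u,v,v'\in\mathcal L_2(\mathbb R)$, and put $\mathcal E(x)=\int(u^2+v^2)(z)e^{-(z-x)^2/6}\mathrm dz$. Then*
$$\int(\mathcal Kf)^2\varphi_1\,\mathrm dy\le C\mathcal E(x),\qquad\int\frac{(\bar p_1-p_1-\varphi_1\mathcal Kf)^2}{\varphi_1}\,\mathrm dy\le C\eta^2\mathcal E(x),\tag{A.2}$$
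*where the second bound assumes $f=\bar\mu-\mu$.*

***Proof*** Assume first that the drifts are smooth and bounded, with bounded derivatives.

*Step 1: the perturbation series.* This construction is standard; compare Kim and Song (2006). Put
$$(A\star B)_t(x,y)=\int_0^t\!\!\int A_{t'}(x,z)\mu(z)B_{t-t'}(z,y)\,\mathrm dz\,\mathrm dt',\qquad|A|_\alpha=\sup_{t\le1,\,x,\,y}\frac{t^\alpha|A_t(x,y)|}{\varphi_{\kappa t}(y-x)}.$$
The product $\varphi_{\kappa t'}(z-x)\varphi_{\kappa(t-t')}(y-z)$ equals $\varphi_{\kappa t}(y-x)$ times a Gaussian density in $z$, with variance $\sigma^2=\kappa t'(t-t')/t$. The mean of $\mu^2$ under this density is at most $C\eta^2/\sigma$. Hence
$$|A\star B|_\alpha\le C\eta\,|A|_\alpha|B|_{1/2},\qquad\alpha\in\{0,1/2\}.$$
For small $\eta$, the series $p=\sum_{n\ge0}\varphi\star(\partial_x\varphi)^{\star n}$ and its $x$-derivative therefore converge geometrically. So does its image under $t\partial_t$, because
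$$t\partial_t(A\star B)=A\star B+(t\partial_tA)\star B+A\star(t\partial_tB).$$

For the $y$-derivative we use reversibility, $p_t(x,y)=e^{2\int_x^y\mu}p_t(y,x)$. It shows that
$$\Gamma_t(x,y):=\partial_yp_t(x,y)-2\mu(y)p_t(x,y)=e^{2\int_x^y\mu}\,\partial_y\big(p_t(y,x)\big).$$
Here $|e^{2\int_x^y\mu}-1|\le C\eta e^{|y-x|}$. The last exponential is absorbed by running the previous argument with a smaller $\kappa$. Altogether,
$$|p_t-\varphi_t|+t|\partial_t(p_t-\varphi_t)|+\sqrt t\,|\partial_x(p_t-\varphi_t)|+\sqrt t\,|\Gamma_t-\partial_y\varphi_t|\le C\eta\varphi_{\kappa t}.\tag{A.3}$$
The same holds for $\bar p$ and $\bar\Gamma$. This proves (A.1).

*Step 2: integration by parts.* Fix $x,y$. Duhamel's formula gives
$$\bar p_1-p_1=\int fM\,\mathrm dz,\qquad M(z)=\int_0^1\bar p_t(x,z)\,\partial_zp_{1-t}(z,y)\,\mathrm dt.$$
The Laplace transform of $\varphi_t(z)$ in $t$ is $e^{-\sqrt{2\theta}|z|}/\sqrt{2\theta}$. Multiplying the transforms shows that, for zero drifts, $M$ equals
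$$M_0(z)=\mathrm{sign}(y-z)\,\varphi_1(|z-x|+|y-z|)=\varphi_1(y-x)\,k_{y-x}(z-x).\tag{A.4}$$
So we have to estimate $\Upsilon=\int(u+v')(M-M_0)\,\mathrm dz$.

Denote time derivatives by dots. Use the backward equation $\partial_z^2p=2\dot p-2\mu\,\partial_zp$, and integrate by parts in $t$ on $[1/2,1]$. As a measure in $z$,
$$\begin{aligned}\partial_zM={}&2fM+\int_0^1\bar\Gamma_t\,\partial_zp_{1-t}\,\mathrm dt+2\int_0^{1/2}\bar p_t\,\dot p_{1-t}\,\mathrm dt+2\int_{1/2}^1\dot{\bar p}_t\,p_{1-t}\,\mathrm dt\\&+2\bar p_{1/2}\,p_{1/2}-2\bar p_1(x,y)\,\boldsymbol\delta_y.\end{aligned}$$
Here $\boldsymbol\delta_y$ is the unit mass at $y$. In each product the first factor is taken at $(x,z)$ and the second at $(z,y)$.

Subtract the same identity for $M_0$ and apply (A.3). With $\zeta_t\sim\mathcal N(x+t(y-x),\kappa t(1-t))$, we obtain
$$\frac{|\Upsilon|}{\varphi_\kappa(y-x)}\le C\eta\int\mathbf E(|u|+|v|)(\zeta_t)\,\nu(\mathrm dt)+C\int_0^1\frac{\mathbf E|fv|(\zeta_t)}{\sqrt{1-t}}\,\mathrm dt,$$
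where $\nu(\mathrm dt)=t^{-1/2}(1-t)^{-3/4}\mathrm dt+\boldsymbol\delta_{1/2}+\boldsymbol\delta_1$. Since $\mathbf Ef^2(\zeta_t)\le C\eta^2(t(1-t))^{-1/2}$, the Cauchy–Schwarz inequality gives
$$|\Upsilon|\le C\eta\,\varphi_\kappa(y-x)\int\big(\mathbf E(u^2+v^2)(\zeta_t)\big)^{1/2}\nu(\mathrm dt).$$

*Step 3: integration in $y$.* The function $\varphi_\kappa^2/\varphi_1$ is proportional to $\varphi_{\kappa/(2-\kappa)}$. If $y-x$ has this density, then $\zeta_t-x$ is centered Gaussian with variance between $t$ and $3t$. Thus the mean of $(u^2+v^2)(\zeta_t)$ is at most $Ct^{-1/2}\mathcal E(x)$. Since $\int t^{-1/4}\nu(\mathrm dt)<\infty$, Minkowski's inequality gives the second bound in (A.2). The same computation for $M_0$ alone gives the first.

For general drifts, mollify $\mu,\bar\mu,u,v$ with one kernel. The terms of the series converge by dominated convergence. The laws of the diffusions converge because their scale and speed densities converge locally uniformly. Fatou's lemma completes the proof. □

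## A.2 Proof of Proposition 2.1

Let $U\sim\mathcal N(0,1)$ and $\Psi(\omega)=\mathbf E|\widehat k_U(\omega)|^2$. By Plancherel's theorem,
$$\iint(\mathcal Kf)^2\varphi_\delta\,\mathrm dy\,\mathrm dx=\frac\delta{2\pi}\int|\widehat f(\omega)|^2\,\Psi(\sqrt\delta\,\omega)\,\mathrm d\omega.$$
The function $k_u$ has total variation $4$ and is absolutely continuous apart from one jump of size $2$. By the Riemann–Lebesgue lemma, $\omega^2\Psi(\omega)\to4$ as $|\omega|\to\infty$. Further, $\Psi$ is continuous and $\Psi(0)=1$. For $\omega\ne0$, the transform $\widehat k_u(\omega)$ is continuous in $u$, and
$$|\widehat k_0(\omega)|=2\Big|\int_0^\infty e^{-2z^2}\sin(\omega z)\,\mathrm dz\Big|>0.$$
So $\Psi>0$ everywhere, and $\Psi(\omega)\asymp(1+\omega^2)^{-1}$.

The density $\rho$ is bounded, and is bounded below on $\Delta_1$. The points $x\notin\Delta_1$ are negligible by (5.1) and (5.3). This proves $I(f)\asymp T\|f\|_\delta^2$.

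The norm $\|\cdot\|_\delta$ is dual to $(\int(g^2+\delta g'^2))^{1/2}$. For the latter norm, restriction to $\Delta$, extension from $\Delta$ by reflection and cutoff, and multiplication by $w^{\pm1/2}$ are bounded uniformly in $\delta$. On $\Delta$ this norm is diagonal in the cosine basis. This gives the second relation in (2.3). To get (2.4), test $f$ against the indicator of an interval whose ends are smoothed linearly over the length $\sqrt\delta$.

Parseval's identity in $H$ and dominated convergence give
$$\mathrm{tr}\,I=N\sqrt\delta\int_\Delta\mathbf E\int k_U^2(t)\,\rho(z-\sqrt\delta\,t)\,\mathrm dt\,\frac{\mathrm dz}{w(z)}\ \sim\ \sqrt{NT}\,\mathbf J\;\mathbf E\int k_U^2.$$
Finally, the substitution $z=t|U|$ yields
$$\mathbf E\int k_U^2=\mathbf E|U|+2\,\mathbf E\int_0^\infty e^{-4z(z+|U|)}\mathrm dz=\sqrt{\frac2\pi}\Big(1+2\int_0^\infty\frac{\mathrm dt}{8t^2+8t+1}\Big).$$
The last integral equals $\ln(1+\sqrt2)/(2\sqrt2)$, so the right side is $c_*$. □

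## A.3 Proof of Proposition 5.2

Call an event *typical* if its complement has probability $O(N^{-20})$, uniformly in $h$.

Let $g$ be bounded and supported in a fixed compact interval. Define $\Phi$ by
$$\Phi'(x)=\frac2{\rho_h(x)}\int_{-\infty}^x\Big(g-\int g\rho_h\Big)\rho_h.$$
By $\mathbf A_1$), each tail integral of $\rho_h$ is at most a constant times the value of $\rho_h$ at its endpoint. Hence $|\Phi'|\le C\int|g|$. Itô's formula for $\Phi$ and the bound on $\sup_t|y_t|$ from Sect. 2 show that, typically,
$$\Big|\int_0^Tg(X_t)\,\mathrm dt-T\int g\rho_h\Big|\le C\sqrt T\ln N\int|g|.\tag{A.5}$$
By (A.1) and Ottaviani's maximal inequality, the path typically oscillates by at most $\sqrt\delta\ln N$ on every sampling interval.

Put $n=\lceil N^{\gamma/10}\rceil$, and divide $\Delta_1$ into cells of equal length $\ell\asymp\sqrt\delta/n$. Let $\chi$ be the indicator of a cell. Let $\bar\chi$ be $\varphi_{n\delta}*\chi$, set to zero at distance more than $2$ from $\Delta$. The total variation of $\bar\chi$ is at most $C\ell/\sqrt{n\delta}$. So the function
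$$\chi^\sharp(x)=\sup_{|z-x|\le\sqrt\delta\ln N}|\bar\chi(z)-\bar\chi(x)|$$
has integral at most $C\ell\ln N/\sqrt n$.

Typically, $\delta\sum_j\bar\chi(X_{j\delta})$ differs from $\int_0^T\bar\chi(X_t)\mathrm dt$ by at most $\int_0^T\chi^\sharp(X_t)\mathrm dt$. Apply (A.5) to $\bar\chi$ and $\chi^\sharp$, and (5.2) at the time $n\delta$. On compact sets $\rho_h$ is bounded below and Hölder of order $1/2$, uniformly in $h$. Thus, typically,
$$\sum_{j<N}\mathbf E_h\big(\chi(X_{(j+n)\delta})\,\big|\,X_{j\delta}\big)=(1+O(N^{-c}))\,N\int\chi\rho_h.\tag{A.6}$$

The count $\sum_{j<N}\chi(X_{j\delta})$ differs from the left side of (A.6) by $O(n)$ plus $n$ martingales, one for each residue of $j$ modulo $n$. Their increments are bounded by $1$, and their brackets are at most $CN\ell$ when (A.6) holds. By (5.7), their sum is typically
$$O\big(n\sqrt{N\ell}\,\ln N\big)=O(N^{1-c}\ell).$$

Let $G_h$ be the event that every cell count equals $(1+O(N^{-c}))N\int\chi\rho_h$ and that all transitions lie in $\mathcal W$. There are fewer than $N$ cells, so $\mathbf P_h(G_h^c)\le N^{-10}$. The oscillation of $Q$ on a cell is at most the integral of $|Q'|$ over it. Summing over the cells gives (5.4). □

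# References

Abramovich F, Benjamini Y, Donoho DL, Johnstone IM (2006) Adapting to unknown sparsity by controlling the false discovery rate. Ann Stat 34:584–653

Amorino C, Pina F, Podolskij M (2024) Sampling effects on Lasso estimation of drift functions in high-dimensional diffusion processes. arXiv:2408.08638

Aronson DG (1968) Non-negative solutions of linear parabolic equations. Ann Scuola Norm Sup Pisa 22:607–694

Baraniuk R, Davenport M, DeVore R, Wakin M (2008) A simple proof of the restricted isometry property for random matrices. Constr Approx 28:253–263

Bento J, Ibrahimi M, Montanari A (2011) Information theoretic limits on learning stochastic differential equations. arXiv:1103.1689

Bibby BM, Sørensen M (1995) Martingale estimation functions for discretely observed diffusion processes. Bernoulli 1:17–39

Blumensath T, Davies ME (2009) Iterative hard thresholding for compressed sensing. Appl Comput Harmon Anal 27:265–274

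Candès EJ, Davenport MA (2013) How well can we estimate a sparse vector? Appl Comput Harmon Anal 34:317–323

Ciolek G, Marushkevych D, Podolskij M (2022) On Lasso estimator for the drift function in diffusion models. arXiv:2209.05974

Dalalyan A, Reiß M (2006) Asymptotic statistical equivalence for scalar ergodic diffusions. Probab Theory Relat Fields 134:248–282

Donoho DL, Johnstone IM, Hoch JC, Stern AS (1992) Maximum entropy and the nearly black object. J R Stat Soc B 54:41–81

Freedman DA (1975) On tail probabilities for martingales. Ann Probab 3:100–118

Fujimori K (2019) The Dantzig selector for a linear model of diffusion processes. Stat Infer Stoch Process 22:475–498

Galtchouk LI, Pergamenshchikov SM (2022) Adaptive efficient analysis for big data ergodic diffusion models. Stat Infer Stoch Process 25:127–158

Genon-Catalot V, Larédo C (2014) Asymptotic equivalence of nonparametric diffusion and Euler scheme experiments. Ann Stat 42:1145–1165

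Gobet E, Hoffmann M, Reiß M (2004) Nonparametric estimation of scalar diffusions based on low frequency data. Ann Stat 32:2223–2253

Karatzas I, Shreve SE (1991) Brownian motion and stochastic calculus, 2nd edn. Springer, New York

Kim P, Song R (2006) Two-sided estimates on the density of Brownian motion with singular drift. Illinois J Math 50:635–688

Lejay A, Mordecki E, Torres S (2014) Is a Brownian motion skew? Scand J Stat 41:346–364

Su W, Candès E (2016) SLOPE is adaptive to unknown sparsity and asymptotically minimax. Ann Stat 44:1038–1068

Wang W, Wainwright MJ, Ramchandran K (2010) Information-theoretic limits on sparse signal recovery: dense versus sparse measurement matrices. IEEE Trans Inf Theory 56:2967–2979

Yang Y, Barron A (1999) Information-theoretic determination of minimax rates of convergence. Ann Stat 27:1564–1599
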